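# Uninflated Credible Bands of Exact Minimax Width for Nonparametric Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on $[0,1]^d$ with sub-Gaussian errors of unknown variance and a design that locally follows a positive continuous density. The regression function lies in an anisotropic Hölder ball of known smoothness and known radius $L$. The prior is a tensor-product B-spline series with a suitable number of knots, whose normal or uniform coefficients are restricted to a discrete version of the ball. We show that the simultaneous credible band formed from posterior quantiles, at any fixed credibility and with no inflation, has coverage tending to one uniformly over every ball of radius less than $L$. Away from the boundary, its width attains the exact asymptotic minimax constant of the Gaussian model. One posterior achieves this for the function and all its mixed partial derivatives of anisotropic order less than one. For Gaussian errors of known variance we also prove two limitations that hold for every prior. No posterior contracts around the function in supremum norm at the minimax constant. If $d\ge2$ and the smoothness is at most one in each direction, no posterior mean attains that constant either.

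## 1. Introduction

Suppose that we observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with covariates $X_i\in[0,1]^d$ and independent errors of unknown variance. We want simultaneous bands for $f$ and its mixed partial derivatives $D^rf$, where $f$ has smoothness $\alpha_k$ in the $k$th direction.

Yoo and Ghosal [22] placed a normal prior on the coefficients of a tensor-product B-spline series. They proved that the posterior contracts at the minimax rate in supremum norm, and that its credible bands cover the truth once the radius is multiplied by an inflation factor. That factor diverges for sub-Gaussian errors and is an unspecified large constant for Gaussian errors. The reported width is therefore not determined by the posterior, and it is known to be optimal only in order.

In a regular parametric model much more is true: a credible interval can be reported as it stands, and it is asymptotically as short as a confidence interval can be. We show that bands can have both properties in model (1.1). We restrict the prior of [22] to a Hölder ball and use the simultaneous band of Besag et al. [2], which joins pointwise posterior quantiles at a common level. At any fixed credibility, this band has coverage tending to one uniformly over every smaller ball. Its half-width at interior points is at most $1+o(1)$ times the exact minimax half-width (Theorems 5.1 and 5.2). The result holds in every dimension, for all real $\alpha_k>0$, and for all $r$ with $\sum_kr_k/\alpha_k<1$ at once.

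The usual route through contraction rates cannot reach this result. For Gaussian errors of known variance, no posterior contracts at the minimax constant, whatever the prior. If $d\ge2$ and all $\alpha_k\le1$, no posterior mean attains it either (Theorem 4.2). In that case no band centered at a posterior mean, inflated or not, has both minimax width and coverage tending to one.

Contraction rates in supremum norm were obtained by Giné and Nickl [14] and Castillo [5], whose examples include uniform priors on wavelet Hölder balls. Hoffmann et al. [15] proved adaptive rates and lower bounds on posterior tail probabilities. Yoo et al. [23] treated adaptation in anisotropic regression. Credible bands of optimal or nearly optimal order were constructed by Castillo and Nickl [6], Ray [19], Yang et al. [21], Yoo and van der Vaart [24], Castillo and Ročková [7], and Ročková and Rousseau [20]. These works concern the order of the width and do not attain the minimax constant.

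On the frequentist side, Korostelev [16] found the exact constant in one dimension for smoothness at most one. Donoho [10] extended it to all smoothness levels and to derivatives by means of optimal recovery. Bertin [1] treated anisotropic classes with $\alpha_k\le1$, and Gaïffas [13] obtained a design-dependent normalization in one dimension. Dümbgen [12] proved sharp results for bands under shape restrictions. The estimators in [1, 10, 13, 16] use a kernel that solves an extremal problem. That problem changes with $\alpha$ and $r$, and its solution is known only in special cases. The credible band does not use these kernels.

Our main tool is a change of variables that moves a posterior draw toward a chosen function near one point while keeping it inside the Hölder ball. It uses exponentially decaying weights, in the spirit of Combes and Thomas [8], and replaces the conjugacy used in [22].

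We take the smoothness and the radius as known. Honest bands cannot adapt over full Hölder balls (Low [17]).

Section 2 gives the assumptions and the minimax constant, and Section 3 defines the prior. Sections 4 and 5 contain the results on contraction and on credible bands. Section 6 has the proofs, and the Appendix collects the auxiliary lemmas.

## 2. Assumptions and preliminaries

We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ free of $n$. Fix $\alpha\in(0,\infty)^d$ and write $\alpha_k=m_k+\beta_k$ with $m_k$ an integer and $0<\beta_k\le1$.

**Definition 2.1.** For a continuous function $\varphi$ on a box or on $\mathbb R^d$, let
$$[\varphi]=\max_{k}\ \sup_{x,\,t\neq0}\frac{|\partial_k^{m_k}\varphi(x+te_k)-\partial_k^{m_k}\varphi(x)|}{|t|^{\beta_k}}.$$
The anisotropic Hölder ball $\mathcal H(L)$ consists of the functions on $\mathbb R^d$ with $\|f\|_\infty\le L$ and $[f]\le L$.

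Only the restriction of $f$ to the cube is observed and estimated. Let $\alpha^*$ be the harmonic mean of the $\alpha_k$, and put
$$\Lambda=\sum_k\frac1{\alpha_k},\qquad a=\frac1{2+\Lambda}=\frac{\alpha^*}{2\alpha^*+d},\qquad b=a\Lambda=\frac d{2\alpha^*+d},$$
$$\delta=\Big(\frac{\log n}n\Big)^a,\qquad h_k=\delta^{1/\alpha_k}.$$
Throughout, $r\in\mathbb N_0^d$ satisfies $\nu=\nu_r:=1-\sum_kr_k/\alpha_k>0$. For $f\in\mathcal H(L)$ the weak derivative $D^rf$ is then continuous (Lemma 7.1).

We divide the $k$th axis into $J_k$ equal intervals, where
$$N_k:=J_kh_k\to\infty\ \text{ for each }k,\qquad N:=\prod_kN_k=o(\log n).\tag{2.1}$$
The choice $J_k\asymp n^{a/\alpha_k}$, which [22] uses for pointwise and $L_2$ loss, satisfies (2.1), because then $N\asymp(\log n)^b$. Products of the knot intervals are called cells.

**Assumption 1.** The design is deterministic. There is a positive continuous density $g$ on $[0,1]^d$ such that each cell $I$ contains $(1+o(1))\,n\int_Ig$ design points, uniformly in $I$.

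**Assumption 2.** Under $P_0$, model (1.1) holds with $f=f_0$. The errors are i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $\sigma_0^2>0$.

**Remark 2.2.** The discrepancy condition (2.2) of [22] implies Assumption 1. By Bernstein's inequality, an i.i.d. sample from $g$ satisfies it in probability for every $\alpha$. Random designs are therefore covered by conditioning.

The minimax constant is expressed through the optimal recovery value
$$A_r=\sup\{D^r\varphi(0):\ [\varphi]\le1,\ \|\varphi\|_{L_2(\mathbb R^d)}\le1\},$$
which is finite and attained by Lemma 7.1. Define
$$R_{n,r}(x)=A_r\,L^{1-2a\nu}\left(\frac{2b\,\sigma_0^2\log n}{n\,g(x)}\right)^{a\nu}.\tag{2.2}$$
The dilation
$$\varphi_\rho(y)=\rho\,\varphi(y_1\rho^{-1/\alpha_1},\dots,y_d\rho^{-1/\alpha_d})\tag{2.3}$$
preserves $[\varphi]$. It multiplies $D^r\varphi(0)$ by $\rho^\nu$ and $\|\varphi\|_2^2$ by $\rho^{1/a}$. Hence
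$$\delta^{-\nu}R_{n,r}(x)=\omega_r(x):=\sup\{D^r\varphi(0):\ [\varphi]\le L,\ g(x)\|\varphi\|_2^2\le2b\sigma_0^2\}.\tag{2.4}$$

Suppose that $r=0$ and all $\alpha_k\le1$. Any $\varphi$ with $\varphi(0)=1$ and $[\varphi]\le1$ lies above $1-\sum_k|y_k|^{\alpha_k}$. So the extremal function is a multiple of a dilation of
$$\Big(1-\sum_k|y_k|^{\alpha_k}\Big)_+,\tag{2.5}$$
and $A_0=\{\Gamma(3+\Lambda)/(2^{d+1}\prod_k\Gamma(1+1/\alpha_k))\}^a$. For $d=\alpha=1$ and $g=1$, (2.2) is Korostelev's $(L\sigma_0^2\log n/n)^{1/3}$.

## 3. Prior and posterior quantiles

Let $B_q$ be the cardinal B-spline of order $q\ge\max_km_k+2$, supported on $[0,q]$. For $x\in[0,1]^d$ put
$$f_\theta(x)=\sum_j\theta_j\prod_kB_q(J_kx_k-j_k),\qquad 1-q\le j_k\le J_k-1.$$
With $\nabla_k\theta_j=J_k(\theta_{j+e_k}-\theta_j)$, define
$$[\theta]=\max_{k,\,j,\,s\ge1}\frac{|\nabla_k^{m_k}\theta_{j+se_k}-\nabla_k^{m_k}\theta_j|}{(s/J_k)^{\beta_k}},\qquad \Theta(L)=\{\theta:\|\theta\|_\infty\le L,\ [\theta]\le L\}.$$
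The set $\Theta(L)$ is a symmetric polytope. For integer $\alpha_k$, the constraint in direction $k$ is simply $|\nabla_k^{\alpha_k}\theta_j|\le L$.

The prior has density proportional to $e^{-V(\theta)}$ on $\Theta(L)$. Here $V$ is convex and $|V(\theta)-V(\theta')|\lesssim\|\theta-\theta'\|_1$ on $\Theta(L)$. One example is the uniform prior. Another is the restriction to $\Theta(L)$ of a normal prior with bounded mean and bounded banded precision matrix, as in [22].

For the variance we plug in any estimator $\hat\sigma^2$ that is consistent uniformly over $\mathcal H(L)$. The pooled within-cell variance is one such estimator, because the ball is equicontinuous and there are $o(n)$ cells. With $\mathbf B\theta=(f_\theta(X_i))_{i\le n}$, the posterior $\Pi(\cdot\mid Y)$ has density proportional to
$$\exp\{-\|Y-\mathbf B\theta\|^2/(2\hat\sigma^2)-V(\theta)\},\qquad\theta\in\Theta(L).$$

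Let $Q_p^-(x)$ and $Q_p^+(x)$ be the $p$- and $(1-p)$-quantiles of $D^rf_\theta(x)$ under the posterior. They are unique, since a nonzero linear functional of $\theta$ has a log-concave density. Let $z_p$ be the standard normal $(1-p)$-quantile.

**Proposition 3.1.** For every design, every data vector, every $x$ and $0<p<1/2$,
$$\tfrac12\{Q_p^+(x)-Q_p^-(x)\}\le\max\{D^rf_\theta(x):\ \theta\in\Theta(L),\ \|\mathbf B\theta\|\le\hat\sigma z_p\}.$$

The right side is the modulus of continuity that governs minimax inference on a linear functional (Donoho [11]). Log-concavity thus keeps the credible intervals short. The main work is to show that they are long enough.

## 4. Posterior contraction rates

**Theorem 4.1** ($L_\infty$-contraction). Assume (2.1) and Assumptions 1 and 2. For every $L'<L$ there is a constant $C$ such that, uniformly over $f_0\in\mathcal H(L')$,
$$P_0\Big\{\Pi\Big(\sup_{[0,1]^d}|D^rf-D^rf_0|>C\delta^{\nu}\,\Big|\,Y\Big)\le n^{-3}\Big\}\to1.$$

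The next theorem concerns arbitrary priors on functions. They may depend on $n$, $\alpha$, $L$ and the design, and they need not be supported on the ball. We only require the suprema below to be measurable. For a compact set $\mathcal K\subset(0,1)^d$ with nonempty interior, let
$$\|f\|_{n,\mathcal K}=\sup_{x\in\mathcal K}|f(x)|/R_{n,0}(x).$$
By Section 5, the minimax error in this norm is asymptotically $1$.

**Theorem 4.2** (No posterior attains the minimax constant). Assume (2.1) and Assumption 1, and let the errors be $\mathrm N(0,\sigma_0^2)$ with $\sigma_0$ known. There are $c>0$ and $L'<L$ such that the following hold for every sequence of priors $\Pi_n$.

(a) The posterior distributions satisfy
$$\liminf_n\sup_{f_0\in\mathcal H(L')}\mathrm E_0\Pi_n(\|f-f_0\|_{n,\mathcal K}>1+c\mid Y)\ge c.$$

(b) If $d\ge2$ and all $\alpha_k\le1$, then the posterior means $\tilde f_n$, when they exist, satisfy
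$$\liminf_n\sup_{f_0\in\mathcal H(L')}P_0(\|\tilde f_n-f_0\|_{n,\mathcal K}>1+c)\ge c.$$

**Remark 4.3.** The proof of (b) applies whenever the extremal function in (2.4) for $r=0$ is not positive definite. Theorem 5.1, applied with arbitrarily small $\gamma$, shows that the posterior of Section 3 contracts within $2+o(1)$ in this norm. The best contraction constant therefore lies in $(1,2]$. We do not determine it.

## 5. Credible bands for $f$ and its mixed partial derivatives

Fix $\gamma\in(0,1)$. Let $\hat p$ be the largest $p\in[0,1/2]$ such that
$$\Pi\big(Q_p^-(x)\le D^rf(x)\le Q_p^+(x)\text{ for all }x\in[0,1]^d\mid Y\big)\ge1-\gamma.$$
The credible band is
$$\mathcal C_{n,r}(x)=[Q_{\hat p}^-(x),\,Q_{\hat p}^+(x)].$$
It is determined by the posterior and $\gamma$ alone. We write $|\mathcal C_{n,r}(x)|$ for its length.

**Theorem 5.1** ($L_\infty$-credible band). Assume (2.1) and Assumptions 1 and 2. Let $L'<L$ and $\xi>0$, and let $\mathcal K\subset(0,1)^d$ be compact. With $P_0$-probability tending to one, uniformly over $f_0\in\mathcal H(L')$, the following hold for all $r$ with $\sum_kr_k/\alpha_k<1$:

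(a) $D^rf_0(x)\in\mathcal C_{n,r}(x)$ for all $x\in[0,1]^d$;

(b) $|\mathcal C_{n,r}(x)|\le2(1+\xi)R_{n,r}(x)$ for all $x\in\mathcal K$;

(c) $|\mathcal C_{n,r}(x)|\lesssim\delta^{\nu_r}$ uniformly over $x\in[0,1]^d$.

No procedure, Bayesian or otherwise, improves the constant in (b), even for one derivative on a small part of the cube.

**Theorem 5.2** (Lower bound). Assume (2.1) and Assumption 1, and let the errors be $\mathrm N(0,\sigma_0^2)$. For every $r$, every nonempty open $\mathcal O\subset(0,1)^d$ and every $\xi\in(0,1)$, there is $L'<L$ such that any sequence of bands $\mathcal C_n$ satisfies
$$\inf_{f_0\in\mathcal H(L')}P_0\big(D^rf_0(x)\in\mathcal C_n(x)\text{ and }|\mathcal C_n(x)|\le2(1-\xi)R_{n,r}(x)\text{ for all }x\in\mathcal O\big)\to0.$$

**Remark 5.3.** The lower bound applies to bands of any positive confidence level. So the excess of the coverage over $1-\gamma$ costs nothing in first-order minimax width. The two theorems also show that the midpoint of $\mathcal C_{n,r}$ is an asymptotically exact minimax estimator of $D^rf_0$, in probability, for the weighted supremum loss on $\mathcal K$.

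**Remark 5.4.** Coverage cannot tend to one uniformly on the whole support of the prior. With Gaussian errors of known variance, its prior average equals the credibility. To cover a closed ball $\mathcal H(L)$, use a prior radius $L^+>L$. This multiplies the width bound by $(L^+/L)^{1-2a\nu}$. By a diagonal argument, $L^+$ may decrease to $L$ sufficiently slowly, which gives the exact constant on the closed ball.

## 6. Proofs

Write $\ell=\log n$. We use the coordinates $y=x/h=(x_k/h_k)_k$ and divide function values by $\delta$. This leaves both versions of $[\cdot]$ unchanged and divides $D^r$ by $\delta^\nu$. The cube becomes a box $\mathcal D$ of volume $M=(n/\ell)^b$. We attach the coefficient $j$ to the point $y_j=(j_k/N_k)_k$.

Since $n\delta^2\prod_kh_k=\ell$, Assumption 1 gives
$$\frac{\delta^2}\ell\sum_i\varphi\Big(\frac{X_i-x_n}h\Big)\to g(x)\int\varphi\tag{6.1}$$
whenever $x_n\to x\in(0,1)^d$ and $\varphi$ is continuous with compact support.

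For Theorems 4.1 and 5.1, fix $f_0\in\mathcal H(L')$ and put $\kappa_0=(L-L')/2$. By Lemmas 7.1 and 7.2, for large $n$ there is $\theta^0\in\Theta(L-\kappa_0)$ such that, uniformly on the cube,
$$f_{\theta^0}-f_0=o(\delta),\qquad D^r(f_{\theta^0}-f_0)=o(\delta^\nu).\tag{6.2}$$
Put $w=(\theta-\theta^0)/\delta$. We write $w(y)$ for the corresponding spline on $\mathcal D$ and $\Pi$ for the posterior of $w$. Let
$$W(\kappa)=\{w:\theta^0+\delta w\in\Theta(L-\kappa)\}.$$
The support of $\Pi$ is $W(0)$, and $[w]\le2L$ there.

Let $n_j$ be the number of observations in the cell with lower corner $(j_k/J_k)_k$, and let $\bar\varepsilon_j$ be their mean error. Put
$$\mu_j=\frac{n_j\delta^2}{\sigma_0^2\ell}\asymp\frac1N,\qquad e_j^\circ=\frac{\bar\varepsilon_j}\delta.$$
Both are set to zero if $j$ has a negative coordinate.

Fix a smooth $\psi:\mathbb R\to(0,1]$ that equals $1$ on $[-1,1]$ and $e^{-|t|}$ for $|t|\ge2$. Given a center $y^\circ\in\mathbb Z^d\cap\mathcal D$, a scale $S\ge1$ and $0<\eta\le1/4$, define the weights and the local energy
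$$\chi_j=(1-\eta)\prod_k\psi\Big(\frac{\eta\,(y_{j,k}-y^\circ_k)}{S^{1/\alpha_k}}\Big),\qquad E(w)=\frac12\sum_j\chi_j\mu_j(w_j-e_j^\circ)^2.\tag{6.3}$$

We work on an event, of probability tending to one, on which $\hat\sigma=\sigma_0+o(1)$ and the bounds of Lemma 7.4 hold. Each argument uses only finitely many values of $\eta$. All $o(\cdot)$ terms are uniform in $f_0$, in the center and in the scale. In particular,
$$E(0)\le b+o(1)\le1\qquad\text{when }S=1.\tag{6.4}$$

**Lemma 6.1** (Local change of variables). Let $B,\kappa>0$, and fix $\eta\le\eta_0(B,\kappa)$ as in Lemma 7.3. Let $1\le S\le4L/\delta$, and let $v\in W(\kappa)$ satisfy $\|v\|_\infty\le BS$. Define
$$(Tw)_j=w_j+\chi_j(v_j-w_j).$$
Then every nonempty measurable $A\subset W(0)\cap\{\|w\|_\infty\le BS\}$ satisfies $TA\subset W(0)$ and
$$\Pi(TA)\ge\Pi(A)\exp\Big\{\ell\Big(\inf_AE-E(v)-o(S^{2+\Lambda})\Big)\Big\},$$
uniformly in $A$ and $v$. We call $v$ the target.

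*Proof.* The inclusion is Lemma 7.3(a). Constants in this proof may depend on $\eta$ and $B$. With $Z_j$ as in Lemma 7.4,
$$\sum_j\chi_j\lesssim NS^\Lambda,\qquad\sum_j\chi_j\mu_j\lesssim S^\Lambda,\qquad E(0)\lesssim\ell^{-1}\sum_j\chi_jZ_j^2\lesssim S^\Lambda.\tag{6.5}$$
The Jacobian of $T$ is $\prod_j(1-\chi_j)\ge\exp(-\sum_j\chi_j/\eta)$. The value of $V$ changes by $O(\delta S\sum_j\chi_j)$. Since $N=o(\ell)$, both contributions fit into the error term.

Let $\Delta=Tw-w$. Apply Lemma 7.1(a) after the dilation that reduces $S$ to $1$. It shows that adjacent coefficients of $w$, and of $v$, differ by $o(S)$. A spline value is an average of nearby coefficients. Hence on cell $j$,
$$w(y)=w_j+o(S),\qquad\Delta(y)=\Delta_j+o(S)\chi_j.$$
The function $\Delta(\cdot)-\Delta_j$ is a polynomial on that cell. Its inner product with the errors in the cell is therefore at most $o(S)\chi_j\sqrt{n_j}\,Z_j$ in absolute value.

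Together with (6.2), this shows that the change in the negative log-likelihood, multiplied by $\hat\sigma^2/(\sigma_0^2\ell)$, is
$$\frac12\sum_j\mu_j\{(w_j+\Delta_j-e_j^\circ)^2-(w_j-e_j^\circ)^2\}+o(S^2)\sum_j\chi_j\mu_j+o(S)\sum_j\chi_j\sqrt{\mu_j/\ell}\,Z_j.$$
By convexity of the square, the first term is at most $E(v)-E(w)$. The other two are $o(S^{2+\Lambda})$, by (6.5) and the Cauchy–Schwarz inequality. Since $E(v)+E(w)\lesssim S^{2+\Lambda}$, the factor $\hat\sigma^2/\sigma_0^2$ also contributes $o(S^{2+\Lambda})$. Integrating the ratio of posterior densities over $A$ proves the lemma. ∎

***Proof of Proposition 3.1.*** For $u\in\mathbb R^n$, let
$$\mathrm{bias}(u)=\max_{\theta\in\Theta(L)}\{D^rf_\theta(x)-u^T\mathbf B\theta\}.$$
By symmetry of $\Theta(L)$, corresponding quantiles of $D^rf_\theta(x)$ and $u^T\mathbf B\theta$ differ by at most $\mathrm{bias}(u)$.

Suppose that $u^T\mathbf B\ne0$. The form $\|\mathbf B\theta\|^2-(u^T\mathbf B\theta)^2/\|u\|^2$ is convex. Marginals of log-concave functions are log-concave (Prékopa [18]). So the posterior law of $u^T\mathbf B\theta$ has a log-concave density with respect to $\mathrm N(0,\hat\sigma^2\|u\|^2)$. Such a law is the image of that normal law under a nondecreasing 1-Lipschitz map (Caffarelli [4]). Hence
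$$\tfrac12\{Q_p^+(x)-Q_p^-(x)\}\le\mathrm{bias}(u)+\hat\sigma z_p\|u\|.$$
This also holds if $u^T\mathbf B=0$.

Now minimize over $u$, and exchange the infimum with the maximum over the compact convex set $\Theta(L)$ by the minimax theorem. The infimum of $\hat\sigma z_p\|u\|-u^T\mathbf B\theta$ is $0$ if $\|\mathbf B\theta\|\le\hat\sigma z_p$, and $-\infty$ otherwise. ∎

***Proof of Theorem 4.1.*** For $S$ a power of two with $1\le S\le4L/\delta$, let
$$A_{S,j}=\{w\in W(0):\ S/2<|w_j|=\|w\|_\infty\le S\}.$$
Apply Lemma 6.1 with $B=1$, $\kappa=\kappa_0$, target $0$, and a center within distance $2$ of $y_j$ in each coordinate.

By Lemma 7.1(a) and dilation, there is $c_0>0$ with the following property. If $w\in A_{S,j}$, then $|w_{j'}|\ge S/4$ whenever $|y_{j',k}-y_{j,k}|\le c_0S^{1/\alpha_k}$ for all $k$. For small $c_0$, these indices have $\chi_{j'}=1-\eta$ and total $\mu$-mass at least a constant times $S^\Lambda$. Using (6.5),
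$$E(w)-E(0)\ge\tfrac14\sum_{j'}\chi_{j'}\mu_{j'}w_{j'}^2-2E(0)\ge c_1S^{2+\Lambda}-CS^\Lambda.$$
Since $\Pi(TA_{S,j})\le1$, we get $\Pi(A_{S,j})\le n^{-c_1S^2/2}$ for all $S$ above a fixed constant.

There are $O(n)$ indices $j$, and $\|w\|_\infty\le2L/\delta$ on the support. Summing over $j$ and $S$ gives a constant $B_0$ such that
$$\Pi(W_0)\ge1-n^{-3},\qquad W_0:=W(0)\cap\{\|w\|_\infty\le B_0\}.\tag{6.6}$$
Lemma 7.1(b) and (6.2) complete the proof. ∎

The two lower bounds use a common construction. Fix $x_*\in(0,1)^d$ and put
$$\langle\varphi,\zeta\rangle=\sigma_0^{-2}g(x_*)\int\varphi\zeta,\qquad|\varphi|^2=\langle\varphi,\varphi\rangle.$$
Let $\mathcal S$ be a finite set of functions supported in a box $Q$, with seminorms at most some $L'\in(0,L)$. Choose $K=n^{b-o(1)}$ sites $x_1,\dots,x_K$ within distance $1/\ell$ of $x_*$, so that the boxes $x_l/h+Q$ are separated by a large constant. For large $n$ and any $\varphi^1,\dots,\varphi^K\in\mathcal S$,
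$$f_0=\delta\sum_l\varphi^l\Big(\frac{\cdot-x_l}h\Big)\in\mathcal H(L').\tag{6.7}$$
Indeed, the derivatives $\partial_k^{m_k}\varphi^l$ are bounded, so the Hölder inequality holds for points in different boxes once the separation is large. By (6.1), for fixed $\varphi$ in the span of $\mathcal S$, the vector of values of $\delta\varphi((\cdot-x_l)/h)$ at the design points has squared norm $\sigma_0^2\ell(|\varphi|^2+o(1))$, uniformly in $l$.

***Proof of Theorem 4.2.*** Take $x_*$ in the interior of $\mathcal K$. Let $\omega=\omega_0(x_*)$, and let $G$ attain the supremum in (2.4). Then $G(0)=\omega$ and $|G|^2=2b$. Fix a smooth $\varphi$ supported in a box $Q_0\ni0$, and fix $\xi\in(0,1)$. Both are chosen in Steps 3 and 4. Put
$$H(y)=\langle G(\cdot-y),\varphi\rangle,\qquad c_*=a\omega/b.$$

*Step 1: a finite family of alternatives.* Let $\tau>0$ be small, and let $t=\pm\tau$ and $y\in Q_0$. Put $\rho=1+(a/b)(tH(y)-\xi\tau)$. The dilation (2.3) is continuous in $L_2$, so uniformly in $y$, as $\tau\to0$,
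$$\tfrac12|G_\rho(\cdot-y)-t\varphi|^2=b\rho^{1/a}-tH(y)+o(\tau)=b-\xi\tau+o(\tau).$$
Also $G_\rho(0)=\omega+c_*(tH(y)-\xi\tau)$.

Fix a small $\tau$. By Lemma 7.3(b) and compactness of $Q_0$, there is a finite set $\mathcal S=-\mathcal S$ of compactly supported functions with seminorms less than $L$, containing $\pm\tau\varphi$, with the following property. For each $t=\pm\tau$ and $y\in Q_0$, some $\zeta\in\mathcal S$ satisfies
$$\tfrac12|\zeta-t\varphi|^2\le b-\xi\tau/3,\qquad\zeta(y)\ge\omega+c_*(tH(y)-2\xi\tau).\tag{6.8}$$
Use this $\mathcal S$ in (6.7), with $Q\supset Q_0$, and let
$$c=\min\{c_*\xi\tau/(2\omega),\ 1/(8|\mathcal S|)\}.$$

*Step 2: reduction to one site.* Let $P(\cdot\mid Y)$ be the posterior in case (a), and the point mass at the posterior mean in case (b). Suppose that the assertion fails, and pass to a subsequence along which the supremum over $f_0$ is less than $c$.

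Draw the $\varphi^l$ in (6.7) independently and uniformly from $\mathcal S$. Then draw $Y$, and then $f\sim P(\cdot\mid Y)$. Put $u_l(y)=f(x_l+hy)/\delta$ and
$$F_l(\zeta)=\Big\{\sup_Q|u_l-\zeta|>(1+2c)\omega\Big\},\qquad\mathcal G_l=\bigcap_{l'\ne l}F_{l'}(\varphi^{l'})^c.$$
For large $n$, each $\mathcal G_l$ has probability at least $1-c$. The events $F_l(\varphi^l)\cap\mathcal G_l$ are disjoint, so one of them has probability at most $1/K$. Fix that $l$ and drop it from the notation.

Let $Y^\zeta$ be the data obtained by replacing the function at this site with $\zeta$, keeping the errors and the other sites unchanged. Then
$$\sum_{\zeta\in\mathcal S}\mathrm E\,P(\mathcal G^c\mid Y^\zeta)\le\frac18,\qquad \mathrm E\,P(F(\zeta)\cap\mathcal G\mid Y^\zeta)\le\frac{|\mathcal S|}K\quad(\zeta\in\mathcal S).$$
Given the other sites, the likelihood ratio of the law of $Y^\zeta$ to that of $Y^{t\varphi}$, evaluated at $Y^{t\varphi}$, is $n^{-|\zeta-t\varphi|^2/2+o_P(1)}$. Change measure in the second bound and apply Markov's inequality to both. We obtain a realization of the errors and the other sites such that, for both values of $t$ and all $\zeta\in\mathcal S$,
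$$P(\mathcal G\mid Y^{t\varphi})\ge\tfrac12,\qquad P(F(\zeta)\cap\mathcal G\mid Y^{t\varphi})\le n^{-b+|\zeta-t\varphi|^2/2+o(1)}.$$

Write $P_t=P(\cdot\cap\mathcal G\mid Y^{t\varphi})$ and
$$D_t=\Big\{\sup_{Q_0}|u-c_*tH|\le3c_*\xi\tau\Big\}.$$
Outside the events $F(\zeta)$, the functions $\zeta$ in (6.8) give the lower bound on $u$ required in $D_t$. The negatives of the functions belonging to $-t$ give the upper bound. Therefore, for large $n$,
$$P_t(D_t^c)\le n^{-\xi\tau/4},\qquad P_t(D_t)\ge\tfrac14.\tag{6.9}$$

*Step 3: proof of (a).* Choose $\varphi$ with $H(0)>0$, and choose $\xi<H(0)/3$. Then $D_\tau$ and $D_{-\tau}$ are disjoint. By Bayes' formula, $dP_\tau/dP_{-\tau}$ is a constant times
$$\exp\Big\{\frac{2\tau\delta^2}{\sigma_0^2}\sum_i(\varphi u)\Big(\frac{X_i-x_l}h\Big)\Big\}.$$
On $D_\tau\cup D_{-\tau}$ the exponent is at most $C\tau^2\ell$ in absolute value, with $C$ free of $\tau$. Hence (6.9) gives
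$$\tfrac1{16}\le P_\tau(D_\tau)P_{-\tau}(D_{-\tau})\le n^{2C\tau^2}P_\tau(D_{-\tau})P_{-\tau}(D_\tau)\le n^{2C\tau^2-\xi\tau/2}.$$
This is a contradiction if $\tau$ was chosen below $\xi/(4C)$.

*Step 4: proof of (b).* We first show that $G$ is not positive definite. If it were, its Fourier transform $\hat G$ would be nonnegative and integrable. By (2.5), near the origin $G$ is a sum of functions of one coordinate each. Its mixed differences vanish there, so for small $s>0$,
$$\int(1-\cos s\lambda_1)(1-\cos s\lambda_2)\,\hat G(\lambda)\,d\lambda=0.$$
This forces $\hat G=0$, which is false. We can therefore choose $\varphi$ with $\int\varphi H<0$, and then $\xi$ with $\int\varphi H+3\xi\|\varphi\|_1<0$.

The vector of posterior means at the design points is the gradient of a convex function of $Y$, namely a multiple of a log-Laplace transform (see Brown [3]). Let $u^t$ be the rescaled posterior mean given $Y^{t\varphi}$. Monotonicity of the gradient gives
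$$\frac{\delta^2}\ell\sum_i\{\varphi\,(u^\tau-u^{-\tau})\}\Big(\frac{X_i-x_l}h\Big)\ge0.$$
By (6.9), $u^t\in D_t$. By (6.1), the left side is then at most
$$2c_*\tau g(x_*)\Big(\int\varphi H+3\xi\|\varphi\|_1\Big)+o(1),$$
which is eventually negative. This proves (b). Finally, take the smaller $c$ and the larger $L'$ from the two parts. ∎

We return to the posterior of Section 3, now with $S=1$. Let
$$W_1=W(0)\cap\{\|w\|_\infty\le B_0+1\}.$$
By Lemma 7.1(b), the functions $D^rw$ with $w\in W_1$ are uniformly equicontinuous and bounded by a constant $C_1$.

Given $y\in\mathcal D$, take a center within distance $1$ of $y$ in each coordinate. Let $w^*$ minimize $E$ over $W_0$, and put $E^*=E(w^*)\le E(0)$. The weights equal $1-\eta$ near $y$. So for $w\in W_1$ and a target $v\in W_1$,
$$D^r(Tw)(y)=(1-\eta)D^rv(y)+\eta D^rw(y)\ge D^rv(y)-2C_1\eta.\tag{6.10}$$

Fix a smooth compactly supported $\phi$ with $[\phi]\le\kappa_0/4$ and $D^r\phi(0)>0$. For $t>0$, choose $\rho$ so that $D^r\phi_\rho(0)=t$, and define the bump $s^t_j=\phi_\rho(y_j-y)$. By Lemmas 7.1 and 7.2, for fixed $t$ and large $n$,
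$$[s^t]\le\kappa_0/4,\quad\|s^t\|_\infty\le Ct^{1/\nu},\quad D^rs^t(y)=t+o(1),\quad\sum_j\mu_j(s^t_j)^2\le Ct^{(2+\Lambda)/\nu},\tag{6.11}$$
where $C$ is free of $t$.

The next two lemmas are stated for upper tails. Reversing the sign of the bump gives the same statements for lower tails.

**Lemma 6.2.** There is $b_0<b$ such that, with probability tending to one,
$$\Pi(D^rf(x)>D^rf_0(x)\mid Y)\ge n^{-b_0}\qquad\text{for all }x\in[0,1]^d.$$

*Proof.* Let $y=x/h$. For small $\tau\le1/2$, take the target
$$v=\tau w^*+s^{(C_1+2)\tau}.$$
By convexity of the seminorm and (6.11), $v\in W(\kappa_0/4)\cap W_1$. Choose $\eta\le\eta_0(B_0+1,\kappa_0/4)$ with $2C_1\eta\le\tau$.

By convexity, $E(\tau w^*)\le(1-\tau)E(0)+\tau E^*\le1$. By the Cauchy–Schwarz inequality, (6.11) and $\nu\le1$, adding the bump raises $E$ by at most $C_2\tau^{1+\Lambda/2}$. The constant $C_2$ is free of $\tau$, and it is free of $\eta$ because $\chi_j\le1$. With (6.4) and $E^*\ge0$,
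$$E(v)-E^*\le(1-\tau)b+C_2\tau^{1+\Lambda/2}+o(1).$$
Fix $\tau$ so small that $(1-\tau)b+C_2\tau^{1+\Lambda/2}<b$. Lemma 6.1 and (6.6) then give $\Pi(TW_0)\ge n^{-b_0}$ for some $b_0<b$.

We have $D^rv(y)\ge2\tau-o(1)$. By (6.10), $D^rw(y)\ge\tau-o(1)$ for all $w\in TW_0$. By (6.2), this implies $D^rf(x)>D^rf_0(x)$. ∎

Let $U_p(y)$ be the posterior $(1-p)$-quantile of $D^rw(y)$.

**Lemma 6.3.** There is a constant $C_3$, and for every small $\tau>0$ a constant $d_\tau$, such that the following holds with probability tending to one. For all $y\in\mathcal D$ and $n^{-2}\le p\le1/2$, there is an injective affine map $T:W_0\to W_1$ with

(a) $\Pi(TA)\ge p\,n^{-C_3\tau}\,\Pi(A)$ for all measurable $A\subset W_0$;

(b) $D^r(Tw)(y)\ge U_p(y)+\tau$ for all $w\in W_0$;

(c) $|D^r(Tw-w)(y')|\le\tau/2$ for all $w\in W_0$ and $\|y'-y\|\ge d_\tau$.

*Proof.* Choose $\eta\le\eta_0(B_0+1,\tau\kappa_0/2)$ with $2C_1\eta\le\tau$. The compact set $A_p=\{w\in W_0:D^rw(y)\ge U_p(y)\}$ has mass at least $p/2$.

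Apply Lemma 6.1 to $A_p$ with the target $(1-\tau)w^*$. This target lies in $W(\tau\kappa_0)$ and has energy at most $E^*+\tau$. The image of $A_p$ has mass at most one, so some $w'\in A_p$ satisfies
$$E(w')\le E^*+\ell^{-1}\log(1/p)+2\tau.$$

Now let $s=s^{C_1+3}$, and let $T$ have the target $v=(1-\tau)w'+\tau s$. For small $\tau$ we have $v\in W(\tau\kappa_0/2)\cap W_1$. The energy $E(s)\le2E(0)+\sum_j\mu_js_j^2$ is bounded by a constant $C$ free of $\eta$ and $\tau$. By convexity, $E(v)\le E(w')+C\tau$, and Lemma 6.1 gives (a).

Since $D^rv(y)\ge U_p(y)+3\tau-o(1)$, (6.10) gives (b).

Finally, $Tw-w$ has seminorm at most $2L$, and its coefficients tend to zero with the distance from $y$, uniformly in $n$ and $w$. Lemma 7.1(b) gives (c). ∎

***Proof of Theorem 5.1.*** There are finitely many $r$, so we may fix one. We first show that
$$\log(1/\hat p)/\ell\to b\tag{6.12}$$
in probability, uniformly in $f_0$.

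*Upper bound on $\hat p$.* We use a counting argument of Peierls type. Let $p=n^{-b'}$ with $0<b'<b$, and take $\tau$ with $C_3\tau<b-b'$. Put
$$A=\{w\in W_0:\ D^rw\le U_p\text{ on }\mathcal D\}.$$
Choose $K'\gtrsim M$ points $y^{(l)}\in\mathcal D$ at mutual distance at least $d_\tau$, and let $T_l$ be the corresponding maps from Lemma 6.3.

On $T_lA$, the function $D^rw-U_p$ is at least $\tau$ at $y^{(l)}$ and at most $\tau/2$ at the other chosen points. The sets $T_lA$ are therefore disjoint, and
$$1\ge\sum_l\Pi(T_lA)\ge n^{b-b'-C_3\tau-o(1)}\,\Pi(A).$$
So $\Pi(A)\to0$. By (6.6), the band at level $p$ has credibility tending to zero. Hence $\hat p<n^{-b'}$.

*Lower bound on $\hat p$.* Let $p=n^{-b-\tau}$ and $p'=p\,n^{-C_3\tau}/4$. By equicontinuity, there is a grid of $O(M)$ points with the following property. Each $y\in\mathcal D$ has a grid point $y'$ such that $|D^rw(y)-D^rw(y')|\le\tau/3$ for all $w\in W_1$.

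Apply Lemma 6.3 at $y'$. The set $TW_0$ has mass greater than $p'$, and $D^rw(y)\ge U_p(y')+2\tau/3$ on it. Thus
$$U_{p'}(y)\ge U_p(y')+2\tau/3.$$
Consequently, if $w\in W_0$ and $D^rw\le U_p$ on the grid, then $D^rw\le U_{p'}$ on all of $\mathcal D$. The lower quantiles are handled in the same way. The band at level $p'$ therefore has credibility at least $1-n^{-3}-O(Mp)$, which tends to one. Hence $\hat p\ge p'$. Since $\tau$ and $b'$ are arbitrary, (6.12) follows.

*Coverage.* By (6.12), $\hat p<n^{-b_0}$ with probability tending to one. Lemma 6.2 and its lower-tail version then place $D^rf_0(x)$ between $Q^-_{\hat p}(x)$ and $Q^+_{\hat p}(x)$ for every $x$. This proves (a).

*Width.* Assertion (c) follows from Theorem 4.1, because $\hat p>n^{-3}$.

For (b), note that $z_{\hat p}^2\le2\log(1/\hat p)=(2b+o(1))\ell$. In view of Proposition 3.1, take any $x_n\to x$ in $\mathcal K$ and any $\theta_n\in\Theta(L)$ with $\|\mathbf B\theta_n\|^2\le(2b\sigma_0^2+o(1))\ell$. Put $\varphi_n(y)=f_{\theta_n}(x_n+hy)/\delta$. It suffices to show that $\limsup_nD^r\varphi_n(0)\le\omega_r(x)$.

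The domains of the $\varphi_n$ exhaust $\mathbb R^d$, and $[\varphi_n]\le L$ by Lemma 7.2. The sequence is bounded on each fixed box. Otherwise, dividing by the supremum and using Lemma 7.1(b) would produce a nonzero continuous limit, whose $L_2$-norm is zero by (6.1).

So every subsequence has a further subsequence along which $\varphi_n\to\varphi$ and $D^r\varphi_n\to D^r\varphi$ locally uniformly. The limit satisfies $[\varphi]\le L$ and, by (6.1), $g(x)\|\varphi\|_2^2\le2b\sigma_0^2$. By (2.4), $D^r\varphi(0)\le\omega_r(x)$. ∎

***Proof of Theorem 5.2.*** We follow the argument with many independent bumps of [10, 16]. Take $x_*\in\mathcal O$. By (2.4) and Lemma 7.3(b), there is a compactly supported $\varphi$ with
$$[\varphi]<L,\qquad b':=|\varphi|^2/2<b,\qquad D^r\varphi(0)>(1-\xi/2)\,\omega_r(x_*).$$
Use (6.7) with $\mathcal S=\{\pm\varphi\}$ and independent uniform signs. For large $n$, a band satisfying the event in the theorem contains exactly one of the values $\pm\delta^\nu D^r\varphi(0)$ at each site, namely the true one. It therefore identifies all $K$ signs.

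The signs are independent given the data. The Bayes error for each of them is
$$\Phi\big(-\sqrt{(2b'+o(1))\ell}\,\big)=n^{-b'+o(1)},$$
where $\Phi$ is the standard normal distribution function. The probability of identifying all signs is thus at most $(1-n^{-b'+o(1)})^K$, which tends to zero. ∎

## 7. Appendix

The first lemma records standard embedding facts.

**Lemma 7.1.**

(a) Consider a function of the $k$th coordinate on an interval of length at least $c>0$, or a sequence on a sufficiently fine lattice in such an interval. Its derivatives, or normalized differences, of order at most $m_k$ are bounded by $C(\|\cdot\|_\infty+[\cdot])$, with $C=C(c,\alpha_k)$.

(b) On a fixed closed box, a family with $\|\varphi\|_\infty+[\varphi]$ bounded has continuous derivatives $D^r\varphi$. It is relatively compact in the norm $\|\varphi\|_\infty+\|D^r\varphi\|_\infty$. Within such a family, $\|\varphi\|_\infty\to0$ implies $\|D^r\varphi\|_\infty\to0$. Moreover, $\|\varphi\|_\infty\lesssim[\varphi]+\|\varphi\|_2$ on the box.

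*Proof.* (a) On a window of length $c$, subtract the Taylor or Newton polynomial of degree $m_k$. The remainder and its derivatives or differences up to order $m_k$ are $O([\cdot])$. The polynomial is $O(\|\cdot\|_\infty+[\cdot])$ at $m_k+1$ well-separated points, so the same bound holds for its coefficients.

(b) Extend $\varphi$ to a neighborhood of the box by higher-order reflection, one coordinate at a time. Let $\mathsf K$ be a smooth compactly supported product kernel of order $q$. Let $\mathsf K_\rho$ be its version with bandwidths $\rho^{1/\alpha_k}$ and integral one. Taylor expansion in each coordinate gives $\|\varphi-\varphi*\mathsf K_\rho\|_\infty\lesssim\rho$. Therefore
$$D^r(\varphi*\mathsf K_\rho*\mathsf K_\rho-\varphi*\mathsf K_{\rho/2}*\mathsf K_{\rho/2})=(\varphi*\mathsf K_\rho-\varphi*\mathsf K_{\rho/2})*D^r(\mathsf K_\rho+\mathsf K_{\rho/2})=O(\rho^\nu).$$
Summing over dyadic scales shows that $\varphi$ is within $O(\rho^\nu)$ of $\varphi*\mathsf K_\rho*\mathsf K_\rho$ in the stated norm. For fixed $\rho$, these smoothed functions form a relatively compact family. This proves compactness. The last two assertions follow by taking convergent subsequences, after normalizing $\|\varphi\|_\infty=1$ for the last one. ∎

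**Lemma 7.2.**

(a) On the cube, $[f_\theta]\le[\theta]$.

(b) If $\theta_j=\varphi((j_k/J_k)_k)$, then $[\theta]\le[\varphi]$.

(c) Uniformly over $f_0\in\mathcal H(L')$, there is $\theta^0\in\Theta(L'+o(1))$ with $f_{\theta^0}-f_0=o(\delta)$ on the cube.

*Proof.* (a) The coordinates other than $k$ only take averages, so we may let $d=1$. By the differentiation formula for B-splines [9],
$$f_\theta^{(m)}(x)=\sum_j\nabla^m\theta_{j-m}\,B_{q-m}(Jx-j).$$
The weights define a random index $I_x$. Since $q-m\ge2$, its mean is $Jx$ plus a constant. It is stochastically increasing in $x$, because increasing coefficients give an increasing spline. Under the monotone coupling, $\mathrm E|I_x-I_{x'}|=J|x-x'|$. Jensen's inequality gives
$$|f_\theta^{(m)}(x)-f_\theta^{(m)}(x')|\le[\theta]\,\mathrm E(|I_x-I_{x'}|/J)^\beta\le[\theta]\,|x-x'|^\beta.$$

(b) The difference $\nabla_k^{m_k}\theta_j$ is an average of translates of $\partial_k^{m_k}\varphi$, with a probability measure that does not depend on $j$.

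(c) Let $\mathsf S\varphi$ be the spline whose coefficients are the samples in (b). In one variable, $\mathsf S$ acts on polynomials of degree less than $q$ as the identity plus a translation-invariant operator that lowers the degree. Its inverse there is a fixed finite combination of lattice shifts, with coefficients summing to one. Let $\mathsf A$ be the tensor product of these combinations. Then $\mathsf S\mathsf A$ is a tensor product of bounded local operators that reproduce those polynomials. Hence
$$\|\mathsf S\mathsf A\varphi-\varphi\|_\infty\lesssim[\varphi]\sum_kJ_k^{-\alpha_k}=o(\delta)[\varphi].$$

Let $\bar f=f_0*\mathsf K_\delta$, and let $\theta^0$ consist of the samples of $f_0+(\mathsf A-I)\bar f$. We have $\|(\mathsf A-I)\mathsf K_\delta\|_1\lesssim\sum_kN_k^{-1}\to0$. So the sampled function lies in $\mathcal H(L'+o(1))$, and (b) applies. Furthermore,
$$f_{\theta^0}-f_0=(\mathsf S-I)(f_0-\bar f)+(\mathsf S\mathsf A-I)\bar f.$$
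The second term is $o(\delta)$. In the coordinates $y$, the function $(f_0-\bar f)/\delta$ is bounded with bounded seminorm, and so it is uniformly equicontinuous. The operator $\mathsf S$ averages it over distances tending to zero. Thus the first term is also $o(\delta)$. ∎

**Lemma 7.3.**

(a) For $B,\kappa>0$ there is $\eta_0(B,\kappa)\in(0,1/4]$ such that the following holds for $\eta\le\eta_0$, large $n$ and $1\le S\le4L/\delta$. If $w\in W(0)$ and $v\in W(\kappa)$ have supremum norms at most $BS$, then $w+\chi(v-w)\in W(0)$.

(b) Any $\varphi\in L_2(\mathbb R^d)$ with $[\varphi]\le L$ is a limit of compactly supported functions with seminorms less than $L$. The convergence holds in $L_2$, and locally uniformly for both $\varphi$ and $D^r\varphi$.

*Proof.* (a) The bound $\|\theta\|_\infty\le L$ is preserved under coordinatewise convex combinations. For the seminorm, dilation reduces the problem to $S=1$, on lattice lines of length bounded below and mesh tending to zero. Fix a line in direction $k$ and drop the index $k$.

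Put $u=\theta^0/\delta+w$ and $e=v-w$. Then $[u]\le L$ and $[u+e]\le L-\kappa$. Lemma 7.1(a) gives $|\nabla^ie|\le C$ for $i\le m$, with $C$ free of $\eta$. Also $|\nabla^i\chi|\le C\eta^i\chi$. By the discrete Leibniz rule,
$$\nabla^m(u+\chi e)=\nabla^mu+\chi\nabla^me+\mathcal R,\qquad|\mathcal R|+|\nabla\mathcal R|\le C\eta\chi.$$

Take lattice points $s,t$ with $\chi(s)\ge\chi(t)$, and write $F|_s^t=F(t)-F(s)$. Then
$$\nabla^m(u+\chi e)\big|_s^t=(1-\chi(s))\,\nabla^mu\big|_s^t+\chi(s)\,\nabla^m(u+e)\big|_s^t+\chi\big|_s^t\,\nabla^me(t)+\mathcal R\big|_s^t.$$
The first two terms together are at most $(L-\kappa\chi(s))|s-t|^\beta$ in absolute value. Since $\log\chi$ is $C\eta$-Lipschitz, the third is at most $C\chi(s)\min(1,\eta|s-t|)$. The fourth is at most $C\eta\chi(s)\min(1,|s-t|)$. The total is therefore at most
$$\{L-(\kappa-C\eta^\beta)\chi(s)\}\,|s-t|^\beta.$$
For small $\eta$ this does not exceed $L|s-t|^\beta$.

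(b) By Lemma 7.1, $\varphi$ and its derivatives $\partial_k^i\varphi$, $i\le m_k$, are bounded. Let $\chi=\chi_0(\eta\,\cdot)$, where $\chi_0$ is smooth, compactly supported, $[0,1]$-valued and equal to $1$ near the origin. Repeat the computation in (a) with derivatives, taking $u=0$ and $e=\varphi$ and using $|\partial_k^i\chi|\le C\eta^i$. This gives $[\chi\varphi]\le L+o(1)$ as $\eta\to0$. Now multiply $\chi\varphi$ by suitable constants tending to $1$. ∎

**Lemma 7.4.** Project the vector of errors in cell $j$ onto the values, at its design points, of the polynomials of coordinate degree less than $q$. Let $Z_j$ be the Euclidean norm of this projection.

(a) There is $C$ such that, with probability tending to one,
$$\sum_{j:\,\|y_j-y^\circ\|_\infty\le1}Z_j^2\le C\ell\qquad\text{for all centers }y^\circ.$$

(b) For $S=1$ and fixed $\eta$, $\max_{y^\circ}E(0)\le b+o_P(1)$.

*Proof.* (a) Each $Z_j^2$ is a sum of at most $q^d$ squares of uniformly sub-Gaussian variables. So $\mathrm E\exp(c_2Z_j^2)\le2$ for some $c_2>0$. The $Z_j$ are independent, and each sum has $O(N)=o(\ell)$ terms. Markov's inequality and a union bound over the $O(M)$ centers give (a).

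(b) Let $\xi_j=\sqrt{n_j}\,\bar\varepsilon_j/\sigma_0$, so that $\ell E(0)=\sum_j\chi_j\xi_j^2/2$. Since $\sigma_0^2\xi_j^2\le Z_j^2$, part (a) allows us to replace $\xi_j^2$ by $\tilde\xi_j^2=\min(\xi_j^2,C'\ell)$.

The logarithm of the moment generating function of an error is $(1+o(1))\sigma_0^2t^2/2$ as $t\to0$, and $n_j/\ell\to\infty$. Chernoff's bound therefore gives
$$P(|\xi_j|>s)\le2e^{-(1-o(1))s^2/2}\qquad\text{uniformly for }s^2\le C'\ell.$$
Thus $\mathrm E\exp(\lambda\tilde\xi_j^2/2)\le C_\lambda$ for every $\lambda\in(0,1)$ and large $n$. By independence and Jensen's inequality,
$$\mathrm E\exp\Big(\frac\lambda2\sum_j\chi_j\tilde\xi_j^2\Big)\le C_\lambda^{\sum_j\chi_j}=n^{o(1)}.$$
For $b'>b$, the truncated energy exceeds $b'$ at some center with probability at most $n^{b-\lambda b'+o(1)}$. This tends to zero when $\lambda$ is close to $1$. ∎

## References

1. Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10** 873–888.
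2. Besag, J., Green, P., Higdon, D. and Mengersen, K. (1995). Bayesian computation and stochastic systems. *Statist. Sci.* **10** 3–41.
3. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.
4. Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214** 547–563.
5. Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* **42** 2058–2091.
6. Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* **42** 1941–1969.
7. Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* **49** 3482–3509.
8. Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.
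9. de Boor, C. (2001). *A Practical Guide to Splines*, revised ed. Springer, New York.
10. Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.
11. Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.
12. Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.
13. Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77** 782–794.
14. Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* **39** 2883–2911.
15. Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43** 2259–2295.
16. Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.
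17. Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.
18. Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.
19. Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45** 2511–2536.
20. Ročková, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.
21. Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
22. Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.* **44** 1069–1102.
23. Yoo, W. W., Rivoirard, V. and Rousseau, J. (2017). Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909.
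24. Yoo, W. W. and van der Vaart, A. W. (2017). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.
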